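\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Cut}{\mathrm{Cut}_n}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newtheorem{MyDefinition}{Definition}
\newtheorem{MyLemma}{Lemma}
\newtheorem{MyTheorem}{Theorem}
\newtheorem{MyCorollary}{Corollary}
\newtheorem{MyRemark}{Remark}

\begin{document}
\mainmatter
\title{The Exact Error of Nonparametric Unsupervised Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Unsupervised classification scores a partition of the data by the error of the classifier trained on it. Yang and Huang bounded this error for the kernel plug-in classifier by a sum of pairwise similarities, and then by the bandwidth $h$ times the weighted volume of the cluster boundary. We improve both bounds. The first is proved without any smoothness, with an additive term of order $\log n/n$ and an optimal leading constant. The second is replaced by an asymptotic equality. It holds for every bandwidth sequence tending to zero, including the nearest neighbor rule, and uniformly over families of $C^2$ boundaries, so the partition may depend on the data. Below $h=n^{-1/(d+2)}$ the error is a weighted volume of the boundary, with an explicit weight. Above it the error is governed by mean curvature. In particular, the constant $\sqrt{2/\pi}$ in the weighted volume bound, previously stated to be optimal, can be replaced by $0$.
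\end{abstract}

\section{Introduction}
A partition of unlabeled data can be treated as a training set and judged by how well the resulting classifier generalizes. Xu et al.\ \cite{Xu} developed this idea for support vector machines. Yang and Huang \cite{YH} applied it to the nearest neighbor classifier (NN) and to the Gaussian plug-in classifier $F_n^{PI}$ with bandwidth $h$. For H\"older-$\gamma$ class densities, their Theorem 3 bounds the error by a graph cut:
\begin{equation}\label{eq:old1}
R(F_n^{PI})\le\frac2{n^2}\sum_{l,m}\theta_{lm}G_{lm}+O(h^\gamma),\qquad
G_{lm}=\frac{K_h(X_l-X_m)}{(\hat f(X_l)\hat f(X_m))^{1/2}} .
\end{equation}
Here $\theta_{lm}=\1\{Y_l\ne Y_m\}$, and $\hat f$ estimates the density $f$ of the data. For two clusters with boundary $S$ and $h>n^{-1/(4d+4)}$, their Theorem 5 states that
\begin{equation}\label{eq:old2}
\lim_{n\to\infty}\frac{R(F_n^{PI})}{h\int_Sf\,ds}\le\sqrt{2/\pi}
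\end{equation}
and that the constant cannot be lowered.\footnote{Taken literally, the hypotheses of that theorem keep the Bayes error positive, and the ratio diverges. We read it in the setting of \cite{NBN}, on which it rests: the label of a point is its side of $S$.} The sequel \cite{YLYWH} gives a high-probability form of \eqref{eq:old1} with constant $1$ and remainder of order $h^\gamma+(\log(1/h)/nh^d)^{1/2}$. It also shows that this cut, divided by $h$, tends to a multiple of $\int_Sf$. These results give only upper bounds on the plug-in error. They need smooth regression functions, whereas those of a partition jump across $S$. They also concern one labeling fixed in advance, whereas a clustering method chooses its labeling from the data.

We first prove the cut bound for arbitrary regression functions, with the additive remainder $h^\gamma$ removed (Theorem~\ref{thm:cut}). The leading constant is $1$ for smooth regression functions and $2$ in general, and $2$ is optimal (Theorem~\ref{thm:sharp}). Our main result, Theorem~\ref{thm:main}, then determines the error of a partition for every bandwidth, almost surely and uniformly over families of $C^2$ boundaries. With $\nu$ the unit normal of $S$, it gives
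\begin{equation}\label{eq:regimes}
R(F_n^{PI})=\begin{cases}
n^{-1/d}\big(\Psi_d(0)\int_Sf^{1-1/d}+o(1)\big),& nh^d\to0,\\[2pt]
(nh^{d-2})^{-1/2}\big((4\pi)^{-d/4}\int_S\sqrt f+o(1)\big),\ & nh^d\to\infty,\ nh^{d+2}\to0,\\[2pt]
h^2\big(\int_S|\tfrac12f\dv\nu+\partial_\nu f|+o(1)\big),& nh^{d+2}\to\infty,
\end{cases}
\end{equation}
where $\Psi_d(0)$ is an explicit constant, and it describes both transitions. The last line is for boundaries that avoid the edge of the domain. If $S$ meets the edge there is a further $O(h^2)$ term, which we do not evaluate. In either case the limit in \eqref{eq:old2} is $0$.

Parts of \eqref{eq:regimes} have precedents. For the NN rule and one fixed boundary, the first line is known from Poisson--Voronoi approximation \cite{HR,RSZ,Yukich}. The integrand in the last line is, up to the factor $f$, the velocity of threshold dynamics \cite{MBO,Evans}; see \cite{LL,UL} for versions on random point clouds. Surface integrals of a Gaussian fluctuation appear in level set estimation \cite{MP} and in classification with smooth regression functions \cite{HK,Samworth}. The convergence of graph cuts to weighted volumes is studied in \cite{NBN,GSB}. To our knowledge the formula for all bandwidths, its middle regime, and its uniformity in the boundary are new.

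Section~\ref{sec:model} sets up the model and the tools. Section~\ref{sec:main} proves the results and relates them to Low Density Separation and Diffusion maps. Section~\ref{sec:concl} concludes.

\section{The Model}\label{sec:model}
Let $X,X_1,X_2,\dots$ be i.i.d.\ with a density $f$ that vanishes outside a bounded Borel set $\cX\subset\R^d$, $d\ge2$. Let $K$ be the standard Gaussian density and $K_h=h^{-d}K(\cdot/h)$. For a deterministic bandwidth $h=h_n$ put
\[
\hat f(x)=\frac1n\sum_{l=1}^nK_h(x-X_l),\quad f_h=K_h*f,\quad N=nh^d,\quad \lambda=\frac{\log n}N .
\]

\subsection*{The Training Scheme}
Labels $Y_1,\dots,Y_n\in\{1,\dots,Q\}$ define
\[
\hat\eta^{(i)}(x)=\frac1{n\hat f(x)}\sum_lK_h(x-X_l)\1\{Y_l=i\},\qquad F_n^{PI}(x)=\arg\max_i\hat\eta^{(i)}(x),
\]
with ties broken arbitrarily. We call $K_h(x-X_l)$ the vote of $X_l$ at $x$. For $h=0$, $F_n^{PI}$ means the NN rule. The soft NN rule $F_n^{\rm soft}$ outputs $i$ with probability $\hat\eta^{(i)}(x)$. We use the similarity $H_{lm}=K_h(X_l-X_m)\big(1/\hat f(X_l)+1/\hat f(X_m)\big)$ of \cite{YH} and its cut
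\begin{equation}\label{eq:cut}
\Cut=\frac1{n^2}\sum_{l<m}\theta_{lm}H_{lm}=\frac1n\sum_l\big(1-\hat\eta^{(Y_l)}(X_l)\big).
\end{equation}

\subsection*{The Misclassification Error}
The error $R(F)=P(F(X)\ne Y)$ is conditional on the training data. In Sections~\ref{sec:soft} and~\ref{sec:pi} the pairs $(X_l,Y_l)$ are i.i.d.\ copies of $(X,Y)$. The regression functions $\eta^{(i)}(x)=P(Y=i\mid X=x)$ are arbitrary and may depend on $n$. We put $\eta_h^{(i)}=K_h*(\eta^{(i)}f)/f_h$.

In Sections~\ref{sec:lds} and~\ref{sec:dm} a partition is given by a function $\varphi$ from a family $\Phi$. Training and test points have the label $y(x)=\sgn\varphi(x)$, where $\sgn0=-1$, and $R_n(\varphi)$ denotes the error of $F_n^{PI}$. We write $\Sigma=\{\varphi=0\}$, $S=\Sigma\cap\cX$ and $\nu=\nabla\varphi/|\nabla\varphi|$. The assumptions are as follows.

\smallskip
\textbf{(A1)} $0<f_{\min}\le f\le f_{\max}$ on $\cX$, and there is $c_0>0$ with $|\cX\cap B(x,r)|\ge c_0r^d$ for $x\in\cX$, $r\le1$.

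\textbf{(A2)} On $\cX$, $f$ agrees with a compactly supported $C^1$ function on $\R^d$.

\textbf{(B)} $0<h\le1$ and $\lambda\to0$.

\textbf{(S)} The functions in $\Phi$ are $C^2$ on $\R^d$, their Hessians are uniformly bounded and uniformly equicontinuous, and $|\nabla\varphi|\ge1$ on $\Sigma$. There are $\kappa\ge0$ and $t_0>0$ such that $\{s\in\Sigma:\dist(s,\partial\cX)\le t\}$ has area at most $\kappa t$ for all $t\le t_0$ and $\varphi\in\Phi$.
\smallskip

One can take $\kappa=0$ if the boundaries stay away from $\partial\cX$, and $\kappa>0$ allows transversal crossings. Constants $c,C$ and implied constants depend only on $d$ and the data of (A1), (A2), (S), whichever are assumed. All $o(\cdot)$ terms are uniform in $\varphi$ and in the location, and $n$ is taken large.

Our basic tool is the relative deviation inequality of Vapnik and Chervonenkis. Let $P_n$ be the empirical measure.

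\begin{MyTheorem}\label{thm:vc}
(See \cite[Theorem 5.1]{BBL}.) For a class of sets of finite VC dimension there is $C$, depending only on that dimension, such that with probability at least $1-n^{-2}$ every set $A$ in the class satisfies
\[
|P_n(A)-P(A)|\le C\big(\sqrt{P(A)\log n/n}+\log n/n\big).
\]
\end{MyTheorem}

Let $\cA_k$ consist of the Boolean combinations of at most $k$ sets $\{q>0\}$, with $q$ a polynomial of degree at most two. It is an affinely invariant VC class. Let $\cE_n$ be the event of Theorem~\ref{thm:vc} for $\cA_4$. When the labels are random we also include the sets $A\times\{i\}$, and the VC dimension stays bounded independently of $Q$. Put $K^*(z)=e^{-|z|^2/4}$, $\sigma_v(z)=\sgn(v\cdot z)$ for unit vectors $v$, and
\begin{gather*}
\hat T_xg=\frac1N\sum_lg\Big(\frac{X_l-x}h\Big),\qquad T_xg=\int g(z)f(x+hz)\,dz,\\
\xi(x,v)=(\hat T_x-T_x)(\sigma_vK).
\end{gather*}

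\begin{MyLemma}\label{lem:sums}
Assume (A1) and (B). On $\cE_n$ the following hold for all $x,x',v,v'$.

(a) If $A\in\cA_2$ and $g$ is $K\1_A$, $K^*\1_A$ or $(v\cdot z)_+K\1_A$, then
$|(\hat T_x-T_x)g|\le C\big((\lambda\int g)^{1/2}+\lambda\big)$.

(b) $|\xi(x,v)|\le C\sqrt\lambda$. If $\delta=|x-x'|/h+|v-v'|\le1$, then $|\xi(x,v)-\xi(x',v')|\le C(\sqrt{\delta\lambda}+\lambda)$. The expectations of the left sides obey the same bounds.

(c) $\hat T_xK^*\le C$. On $\cX$ we have $c\le f_h\le C$ and
$|\hat f/f_h-1|+\max_i|\hat\eta^{(i)}-\eta_h^{(i)}|\le C\sqrt\lambda$.
\end{MyLemma}
\begin{proof}
Write $K(z)=\int_0^\infty\1\{|z|<\rho\}(2\pi)^{-d/2}\rho e^{-\rho^2/2}d\rho$, and likewise for $K^*$. For $|z|<\rho$ write $(v\cdot z)_+=\int_0^\rho\1\{v\cdot z>t\}dt$. Then each $g$ is a mixture, of bounded total mass, of indicators of sets in $\cA_4$. Theorem~\ref{thm:vc} and Cauchy--Schwarz give (a).

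Similarly, $\sigma_vK$ is a mixture of differences of half-balls. Corresponding half-balls of radius $\rho h$ at $(x,v)$ and $(x',v')$ differ by two sets in $\cA_4$ of volume at most $C\delta(1+\rho)^dh^d$. This gives (b); for the expectations use $\E|P_n(A)-P(A)|\le\sqrt{P(A)/n}$. Part (c) follows from (A1) and from (a), applied also to each label separately. \qed
\end{proof}

\begin{MyLemma}\label{lem:conc}
Suppose $G(X_1,\dots,X_n)$ changes by at most $\psi(x)+\psi(x')$ when one argument $x$ is replaced by $x'$, where $0\le\psi\le B$ and $n\E\psi(X)\le A$. For each $k$, with probability at least $1-n^{-k}$,
\[
|G-\E G|\le C_k\big(\sqrt{AB\log n}+B\log n\big).
\]
\end{MyLemma}
\begin{proof}
The Doob martingale of $G$ has increments bounded by $\psi(X_l)+\E\psi\le2B$. Their conditional variances sum to at most $4AB$. Freedman's inequality \cite{Freedman} gives $P(|G-\E G|>t)\le2\exp(-t^2/(8AB+4Bt))$. \qed
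\end{proof}

\section{Main Results}\label{sec:main}
We first bound the errors of the soft NN and plug-in classifiers by the cut. We then compute the error of a partition exactly.

\subsection{Unsupervised Classification by Soft Nearest Neighbor}\label{sec:soft}

\begin{MyLemma}\label{lem:soft}
Assume (A1) and (B). On a subevent of $\cE_n$ of probability at least $1-4n^{-2}$,
\[
R(F_n^{\rm soft})\le(1+C\sqrt\lambda)\big(\sqrt{\Cut}+C\sqrt{\log n/n}\big)^2 .
\]
\end{MyLemma}
\begin{proof}
Let $Z_l=(X_l,Y_l)$. For $z=(x,y)$ and $z'=(x',y')$ put
\[
g(z,z')=\1\{y\ne y'\}K_h(x-x')/f_h(x),\qquad\mu=\E g(Z_1,Z_2).
\]
Then $g\le Ch^{-d}$, and the integral of $g$ in either argument is at most $C$. Let $V=n^{-1}\sum_m\int g(z,Z_m)dP(z)$ and $U=n^{-2}\sum_{l\ne m}g(Z_l,Z_m)$. By Lemma~\ref{lem:sums}(c),
\[
R(F_n^{\rm soft})\le(1+C\sqrt\lambda)V,\qquad U\le(1+C\sqrt\lambda)\Cut .
\]
Bernstein's inequality gives $\sqrt V\le\sqrt\mu+C\sqrt{\log n/n}$ with probability at least $1-n^{-2}$.

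For the lower tail of $U$ we follow Janson's argument \cite{Janson}; see also \cite{BP}. Let $M$ be an independent Poisson variable with mean $n'=n-3\sqrt{n\log n}$, and let $U'=n^{-2}\sum_{l\ne m\le M}g(Z_l,Z_m)$. Then $P(U'>U)\le P(M>n)\le n^{-2}$, and $\mu'=\E U'=(n'/n)^2\mu$. Adding two points $z,z'$ to the Poisson process $\{Z_l\}_{l\le M}$ raises $U'$ by an amount $W_{z,z'}$, with $\E W_{z,z'}\le B:=C/n$ because $N\ge1$. Both $U'$ and $W_{z,z'}$ are increasing functionals. The Mecke formula, the Harris inequality \cite[Theorems 4.4, 20.4]{LP} and Jensen's inequality give, for $t\ge0$,
\[
\E[U'e^{-tU'}]=\frac{n'^2}{n^2}\iint g(z,z')\,\E e^{-t(U'+W_{z,z'})}dP(z)\,dP(z')\ge\mu'(1-tB)\,\E e^{-tU'} .
\]
Hence $\log\E e^{-tU'}\le-\mu'(t-Bt^2/2)$ and $P(U'\le\mu'-x)\le e^{-x^2/(2B\mu')}$. So $\sqrt{\mu'}\le\sqrt{U'}+C\sqrt{\log n/n}$ with probability at least $1-n^{-2}$. Since $n/n'\le1+C\sqrt\lambda$, these estimates combine to give the claim. \qed
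\end{proof}

\subsection{Unsupervised Classification by the Plug-in Classifier}\label{sec:pi}
Let $\Delta_h=\max_i\sup_\cX|\eta^{(i)}-\eta_h^{(i)}|$.

\begin{MyTheorem}\label{thm:cut}
Assume (A1) and (B). For every $Q$ and all regression functions, with probability at least $1-4n^{-2}$,
\[
R(F_n^{PI})\le\big(\min\{2,1+8\Delta_h\}+C\sqrt\lambda\big)\big(\sqrt{\Cut}+C\sqrt{\log n/n}\big)^2 .
\]
In particular, $R(F_n^{PI})\le(2+\delta)\Cut+C\log n/(\delta n)$ for each fixed $\delta\in(0,1)$ and large $n$.
\end{MyTheorem}
\begin{proof}
If $F_n^{PI}(x)\ne y$, then $\hat\eta^{(y)}(x)\le1/2$. Hence $R(F_n^{PI})\le2R(F_n^{\rm soft})$.

On $\cE_n$ we have $|\hat\eta^{(i)}-\eta^{(i)}|\le\Delta:=\Delta_h+C\sqrt\lambda$. Fix $x\in\cX$ and let $j=F_n^{PI}(x)$. At $x$ the plug-in rule has error $1-\eta^{(j)}$, and the soft rule has error at least $1-\max_i\eta^{(i)}$. If these two numbers differ, then $\eta^{(j)}\le1/2$, and their difference is at most $2\Delta\le4\Delta(1-\eta^{(j)})$. Therefore
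\[
R(F_n^{PI})\le R(F_n^{\rm soft})+4\Delta R(F_n^{PI})\le(1+8\Delta)R(F_n^{\rm soft}).
\]
Now apply Lemma~\ref{lem:soft}. \qed
\end{proof}

\begin{MyRemark}
For H\"older-$\gamma$ regression functions, $\Delta_h=O(h^\gamma)$. The additive remainder of \cite{YH,YLYWH} thus becomes a relative one. To pass to the similarity in \eqref{eq:old1}, note that on $\cE_n$ we have $H_{lm}\le CG_{lm}$ and
\[
0\le H_{lm}/2-G_{lm}\le CK_h(X_l-X_m)\big(\hat f(X_l)-\hat f(X_m)\big)^2 .
\]
For H\"older-$\gamma$ densities on a Lipschitz domain the two cuts therefore differ by $O(h^{2\gamma}+h+\lambda)$, which is within the earlier remainders.
\end{MyRemark}

Without smoothness the factor $2$ is needed, because the plug-in classifier can be wrong on almost all of the domain.

\begin{MyTheorem}\label{thm:sharp}
Let $X$ be uniform on $[0,1]^d$ and $Q=2$, and assume (B) and $h\to0$. For each $\delta>0$ there is a periodic $\chi:\R\to[-1,1]$ such that, if $\eta^{(1)}(x)-\eta^{(2)}(x)=\chi(x_1/h)$, then $R(F_n^{PI})\ge1-\delta$ and $\Cut\le\frac12+\delta$ with probability tending to one.
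\end{MyTheorem}
\begin{proof}
We use a superoscillating function in the sense of \cite{Berry}. For an integer $k\ge14$ let
\[
p(t)=\frac{\cos kt}{\cos(\pi/2k)-\cos t}=\sum_{|j|<k}p_je^{ijt}.
\]
This is a trigonometric polynomial because $\cos(\pi/2k)$ is a root of the $k$th Chebyshev polynomial. The derivative of that polynomial is at most $k^2$ in absolute value on $[-1,1]$, so $|p|\le k^2$ and $\sum|p_j|\le2k^3$. Put $\tau=e^{-(k-1)^2/2}/(2k^4)$ and
\[
\chi(t)=-(1-1/k)\sgn(\cos kt)+\tau\sum_{|j|<k}p_je^{j^2/2}e^{ijt}.
\]
The second term is real and at most $1/k$ in absolute value, so $|\chi|\le1$.

Let $u$ be the convolution of $\chi$ with the standard normal density. The second term of $\chi$ contributes $\tau p$. The Fourier series of $\sgn\cos$, together with $|\cos jt|\le j|\cos t|$ for odd $j$, gives
\[
|u(t)-\tau p(t)|\le\frac4\pi\sum_{j\ge1\text{ odd}}e^{-j^2k^2/2}|\cos kt|\le2e^{-k^2/2}|\cos kt| .
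\]
Also $|p(t)|\ge|\cos kt|/2$, and $\tau/2>2e^{-k^2/2}$ for $k\ge14$. Hence $u$ is nonzero and has the sign of $p$ wherever $\cos kt\ne0$. This is the sign of $\cos kt$ unless $|t|\le\pi/2k$ modulo $2\pi$. So $\chi\sgn u\le-(1-2/k)$ on a fraction $1-1/(2k)$ of each period. Moreover $|u|\le2/k$.

By Lemma~\ref{lem:sums}(c), $\hat\eta^{(1)}-\hat\eta^{(2)}=u(x_1/h)+o(1)$ on $\cE_n$, uniformly on compact subsets of $(0,1)^d$. Thus $R(F_n^{PI})$ tends in probability to the average of $(1-\chi\sgn u)/2$, which is at least $1-3/(2k)$. By \eqref{eq:cut}, $\Cut\le1/2+1/k+o_P(1)$. Take $k$ large. \qed
\end{proof}

\subsection{Connection to Low Density Separation}\label{sec:lds}
Low Density Separation \cite{CZ,NBN} favors boundaries with small weighted volume $\int_Sf$. We now compute the error of a partition and compare it with this quantity. Assume (A1), (A2) and (S), and put
\[
b(s)=\tfrac12f(s)\dv\nu(s)+\partial_\nu f(s).
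\]
Using the extension in (A2), $b$ is defined on all of $\Sigma$. It is bounded and equicontinuous there, uniformly in $\varphi$.

Uniformity in $\varphi$ will come from comparing small patches of every boundary with polynomially many flat discs. Let $B_0$ be a ball containing the $1$-neighborhood of $\cX$. Let $\cG_n$ be an $n^{-2}$-net of $B_0\times\mathbb S^{d-1}$ with at most $n^C$ elements. For a radius $r$ with $1/n\le r=o(1)$, let $U(x,v)$ be the $(d-1)$-dimensional disc with center $x$, normal $v$ and radius $r$, and let $|U|$ be its area. For a function $g$ on $\Sigma$ put
\[
\langle g\rangle(s_0)=|U|^{-1}\int_{\Sigma\cap B(s_0,r)}g\,ds .
\]

\begin{MyLemma}\label{lem:geo}
(a) For some $r_0>0$, the map $(s,t)\mapsto s+t\nu(s)$ is a bijection from $\Sigma\times(-r_0,r_0)$ onto the $r_0$-neighborhood of $\Sigma$. Its Jacobian is $1+O(|t|)$, and $y(s+t\nu(s))=\sgn t$. The area of $\Sigma$ in any unit ball is at most $C$.

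(b) For $s_0\in\Sigma\cap B_0$, let $(x,v)\in\cG_n$ be nearest to $(s_0,\nu(s_0))$, and let $\pi$ be the orthogonal projection on the hyperplane of $U=U(x,v)$. On $\Sigma\cap B(s_0,r)$, $\pi$ is injective with Jacobian $1+O(r)$, $|\pi s-s|\le Cr^2$, and $|\nu(s)-v|\le Cr$. For bounded $g$,
\[
\langle g\circ\pi\rangle(s_0)=|U|^{-1}\int_Ug+O(r\sup|g|).
\]

(c) For bounded $S'\subset\Sigma$ we have $\int_{S'}\langle g\rangle=\int_\Sigma g\,\langle\1_{S'}\rangle$, and $\langle1\rangle=1+O(r)$.
\end{MyLemma}
\begin{proof}
Let $M>0$ bound the Hessians. For $s\in\Sigma$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\big|\varphi(s+x)/|\nabla\varphi(s)|-\nu(s)\cdot x\big|\le M|x|^2/2 .
\end{equation}
So $\Sigma$ has reach at least $1/M$ \cite[Theorem 4.18]{Federer}. In a ball of fixed radius about $s$, it is the graph over its tangent plane of a function with uniformly bounded second derivatives. This gives (a), the pointwise claims in (b), and $\langle1\rangle=1+O(r)$. The projected patch lies between the discs of radii $r\pm Cr^2$ about $x$, which completes (b). The identity in (c) is Fubini's theorem. \qed
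\end{proof}

The next two lemmas treat large and small bandwidths. Both hold along any subsequence of sample sizes.

\begin{MyLemma}\label{lem:large}
Suppose $h\to0$ and $N/\log^2n\to\infty$, and let $Z$ be standard normal. With probability $1-O(n^{-2})$, for all $\varphi\in\Phi$,
\[
R_n(\varphi)=\int_S\E\Big|h^2b+\sqrt{\frac\pi2}\,\frac{h\sqrt f}{(4\pi)^{d/4}\sqrt N}\,Z\Big|\,ds+o\Big(h^2+\frac h{\sqrt N}\Big)+O(\kappa h^2).
\]
\end{MyLemma}
\begin{proof}
Work on $\cE_n$ and put $a=h+N^{-1/2}$. Then $\lambda=o(a)$. Also $\sqrt{h\lambda}=o(a)$: this is clear if $h\le\log^{-6}n$, and otherwise $\sqrt\lambda=o(h)$. Let $e(s)=\exp(-\dist(s,\partial\cX)/h)$. By (S) and Lemma~\ref{lem:geo}(a),
\begin{equation}\label{eq:edge}
\int_\Sigma e(s)\,ds\le\kappa h+o(h).
\end{equation}
The classifier is the sign of $D(x)=n^{-1}\sum_ly(X_l)K_h(x-X_l)$. For $s\in S$ put $\nu=\nu(s)$ and $y_s(z)=y(s+hz)$, so that $D(s)=\hat T_s(y_sK)$. By \eqref{eq:taylor}, $y_s=\sigma_\nu$ outside $W=\{|\nu\cdot z|\le Ch|z|^2\}$. Polar coordinates give $\int_WK^*\le Ch$.

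\emph{Step 1: the vote on the boundary.} Put $\beta(s)=\sqrt{2/\pi}\,hb(s)$. We claim that for $s\in S$,
\begin{equation}\label{eq:vote}
D(s)=\beta(s)+\xi(s,\nu)+o(a)+O(e(s)).
\end{equation}
Fix $\delta\in(0,1)$. Let $J=\nabla^2\varphi(s)/|\nabla\varphi(s)|$ and
\[
y^\pm(z)=\sgn\big(\nu\cdot z+\tfrac h2z^\top(J\pm\delta I)z\big).
\]
By equicontinuity, $y^-\le y_s\le y^+$ for $|z|\le r_\delta/h$, with $r_\delta>0$ independent of $s$ and $\varphi$. The other $z$ contribute at most $C\exp(-r_\delta^2/4h^2)\hat T_sK^*=o(h)$. So $D(s)$ lies between the two numbers $\hat T_s(y^\pm K)+o(h)$.

The function $(y^\pm-\sigma_\nu)/2$ is a difference of indicators of two subsets of $W$ belonging to $\cA_2$. By Lemma~\ref{lem:sums}(a),
\[
(\hat T_s-T_s)(y^\pm K)=\xi(s,\nu)+O(\sqrt{h\lambda}+\lambda)=\xi(s,\nu)+o(a).
\]
By (A2) and the Gaussian tail bound,
\[
T_s(y^\pm K)=f(s)\int y^\pm K+h\nabla f(s)\cdot\int z\,y^\pm K+o(h)+O(e(s)).
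\]
Here $\int z\,y^\pm K=\sqrt{2/\pi}\,\nu+O(h)$. Write $z=z'+t\nu$ with $z'\perp\nu$. On the set $|z'|,|t|\le h^{-1/8}$, whose complement has Gaussian measure $o(h)$, the function $y^\pm$ changes sign once in $t$, at $t=-\frac h2z'^\top(J\pm\delta I)z'+O(h^2|z'|^3)$. The trace of $J$ on $\nu^\perp$ is $\dv\nu$, so
\[
\int y^\pm K=\sqrt{2/\pi}\,\frac h2\big(\dv\nu\pm(d-1)\delta\big)+o(h).
\]
Since $\delta$ is arbitrary, \eqref{eq:vote} follows.

\emph{Step 2: from the vote to the error.} If $x\in\cX$ and $\dist(x,\Sigma)>L_0h$, the opposite cluster contributes at most $C\exp(-L_0^2/4)\hat T_xK^*$ to $\hat f(x)$. This is less than $\hat f(x)/2$ for a large constant $L_0$. So all errors lie on the normal segments $\{s+ht\nu(s):|t|\le L_0\}$, $s\in\Sigma$.

For $s\in S$ and $|t|\le L_0$ put
\[
q(t)=\exp(t^2/2)D(s+ht\nu)=\hat T_s\big(y_sK\exp(t\nu\cdot z)\big).
\]
Then $|q''|\le C$. By Lemma~\ref{lem:sums}(a), $\hat T_s(K^*\1_W)=o(1)$, and so
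\[
q'(t)=\hat T_s\big(|\nu\cdot z|K\exp(t\nu\cdot z)\big)+o(1).
\]
The same lemma gives $\hat T_s((\pm\nu\cdot z)_+K)=f(s)/\sqrt{2\pi}+o(1)+O(e(s))$.

Suppose that $e(s)\le e_0$, a small constant. Then the segment lies in $\cX$, $q'\ge c$ on it, and $q'(0)=\sqrt{2/\pi}f(s)+o(1)+O(e(s))$. Also $q(0)=D(s)=o(1)+O(e(s))$ by \eqref{eq:vote}. Hence $q$ has exactly one zero,
\begin{equation}\label{eq:root}
t_s=-D(s)/q'(0)+O(D(s)^2),
\end{equation}
and the misclassified part of the segment is the interval between $0$ and $t_s$. By Lemma~\ref{lem:geo}(a), its contribution to the error per unit area is
\[
(1+o(1))\,h\sqrt{\pi/2}\,|D(s)|+O(he(s)).
\]
This formula holds trivially if $e(s)>e_0$. A segment based at $s\notin\cX$ meets $\cX$ only if $e(s)\ge\exp(-L_0)$, so it contributes $O(he(s))$. By \eqref{eq:edge},
\begin{equation}\label{eq:reduce}
R_n(\varphi)=(1+o(1))\,h\sqrt{\pi/2}\int_S|D(s)|\,ds+O(\kappa h^2)+o(h^2).
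\end{equation}

\emph{Step 3: averaging over all boundaries at once.} Put
\[
\Theta(\beta,x,v)=|\beta+\xi(x,v)|-\E|\beta+\xi(x,v)|,\qquad\Theta_\varphi(s)=\Theta(\beta(s),s,\nu(s)).
\]
Then $|\Theta|\le|\xi|+\E|\xi|\le C\sqrt\lambda$. We claim that
\begin{equation}\label{eq:lln}
\int_S\Theta_\varphi\,ds=o(a)+O(\kappa h).
\end{equation}
If $h>\log^{-6}n$, this follows from $\sqrt\lambda=o(h)$. Otherwise take $r=h\log^2n$, so that $r^2/h\le\log^{-2}n$ and $r\sqrt\lambda=o(a)$.

For fixed $\beta$ and $U=U(x,v)$, apply Lemma~\ref{lem:conc} to the average of $|\beta+\xi(\cdot,v)|$ over $U$. We may take $\psi(p)=(n|U|)^{-1}\int_UK_h(u-p)\,du$, with $A=f_{\max}$ and
\[
B=\frac C{nhr^{d-1}}\le\frac C{N\log^2n}.
\]
Take a union bound over $(x,v)\in\cG_n$ and $\beta\in n^{-2}\mathbb Z\cap[-1,1]$. With probability $1-n^{-2}$, all the averages of $\Theta(\beta,\cdot,v)$ over $U(x,v)$ are $O((N\log n)^{-1/2})=o(a)$.

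Given $\varphi$ and $s_0\in\Sigma\cap B_0$, choose $(x,v)$ as in Lemma~\ref{lem:geo}(b), and the grid value $\beta$ nearest to $\beta(s_0)$. On the patch, $|\beta(s)-\beta|=o(h)$. Lemma~\ref{lem:sums}(b) with $\delta\le C\log^{-2}n$ then gives $\Theta_\varphi(s)=\Theta(\beta,\pi s,v)+o(a)$. Hence $\langle\Theta_\varphi\rangle(s_0)=o(a)$.

Now use Lemma~\ref{lem:geo}(c) with $S'=\Sigma\cap B_0$. It gives
\[
\Big|\int_S\Theta_\varphi\Big|\le o(a)+2\int_{\Sigma\setminus\cX}|\Theta_\varphi| .
\]
For $s\notin\cX$, both $\hat f(s)$ and $f_h(s)$ are $O(e(s))$, because $K(z)\le C\exp(-|z|)K^*(z)$. So $\Theta_\varphi(s)=O(e(s))$ there, and \eqref{eq:edge} proves \eqref{eq:lln}.

\emph{Step 4: normal approximation.} For fixed $s\in S$, $\xi(s,\nu)$ is the mean of $n$ centered i.i.d.\ variables. Their third absolute moment is $m_3\le Ch^{-2d}$. Their variance $m_2$ is at least $ch^{-d}$ by (A1), and
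\[
h^dm_2=(4\pi)^{-d/2}f(s)+O(h+e(s)).
\]
The Wasserstein-$1$ distance between such a mean and the centered normal law of the same variance is at most $m_3/(nm_2)$ \cite{Goldstein}, which is $O(1/N)$. Thus
\[
\E|\beta(s)+\xi(s,\nu)|=\E\big|\beta(s)+(4\pi)^{-d/4}\sqrt{f(s)/N}\,Z\big|+o(a)+O(e(s)).
\]
Insert this, \eqref{eq:vote} and \eqref{eq:lln} into \eqref{eq:reduce}. \qed
\end{proof}

For small bandwidths the fluctuation is not Gaussian, and we describe it by a Poisson process. Label a set of points $\omega$ by the sides of the hyperplane through $u$ with normal $v$, ignoring points on it, and suppose both sides are occupied. We have
\begin{equation}\label{eq:mono}
|p-u-tv|^2-t^2=|p-u|^2-2t\,v\cdot(p-u).
\end{equation}
This decreases in $t$ for positive points and increases for negative points. So for any bandwidth $h\ge0$, the decision at $u+tv$ switches from $-1$ to $+1$ at a single value $t=t_h(\omega,u,v)$.

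\begin{MyDefinition}
For $\rho\ge0$, let $\Psi_d(\rho)=\E|t_\rho(\Pi,0,v)|$, where $\Pi$ is a Poisson process of unit intensity on $\R^d$ and $v$ is any unit vector.
\end{MyDefinition}

If $t_\rho>t>0$, then either $B(tv,t/2)$ is empty, or the sum of $\exp(-|p-tv|^2/2\rho^2)$ over the negative points exceeds $\exp(-t^2/8\rho^2)$. That sum has mean at most $C\rho^d\exp(-t^2/2\rho^2)$. Markov's inequality gives
\begin{equation}\label{eq:tail}
P(|t_\rho|>t)\le2e^{-ct^d}+C\rho^de^{-t^2/4\rho^2},
\end{equation}
where the last term is absent for $\rho=0$. In particular $\Psi_d$ is finite. Put
\begin{equation}\label{eq:sigma}
\varsigma_n(s)=n^{-1/d}f(s)^{1-1/d}\,\Psi_d\big((nf(s))^{1/d}h\big).
\end{equation}

\begin{MyLemma}\label{lem:small}
Suppose $0\le N\le\log^3n$. With probability $1-O(n^{-2})$, for all $\varphi\in\Phi$,
\[
R_n(\varphi)=\int_S\varsigma_n(s)\,ds+O(n^{-1/d}\log^{-2}n).
\]
\end{MyLemma}
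\begin{proof}
Put
\[
\epsilon=n^{-1/d},\quad\ell=\epsilon\log^3n,\quad r=\epsilon\log^{3d+14}n,\quad w=\epsilon^{3/2},\quad\delta=\epsilon^{5/4}.
\]
Then $h^2\le\epsilon^2\log^3n$, $r^2=o(w)$ and $\ell r^2=o(\delta w)$. Statements about votes are to be omitted when $h=0$.

On $\cE_n$, every $x\in\cX$ has a sample point within $\epsilon\log n$, by (A1). The points farther than $\ell$ from $x$ then have total vote at most $n\exp(-\frac14\log^3n)\le n^{-2}$ times that of the nearest point. So all errors lie within $\ell$ of $\Sigma$. Let $L(s)\le2\ell$ be the misclassified length on the normal segment at $s$. Let $S'$ be the part of $S$ farther than $3r$ from $\partial\cX$. By Lemma~\ref{lem:geo}(a,c), (A2) and (S),
\begin{equation}\label{eq:smallred}
R_n(\varphi)=\int_{S'}f(s_0)\langle L\rangle(s_0)\,ds_0+O(\ell r).
\end{equation}
For a configuration $\omega$ define
\[
\zeta(u,v)=\min\{\ell,|t_h(\omega\cap B(u,3\ell),u,v)|\},
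\]
with $\zeta=\ell$ if one half of the ball is empty.

\emph{Step 1: a deterministic comparison.} Suppose a labeled configuration has the following properties.
\begin{itemize}
\item[(i)] Its points in $B(u,3\ell)$ are farther than $w$ from the hyperplane $(u,v)$ and are labeled by its sides.
\item[(ii)] Each $x\in B(u,3\ell/2)$ has its nearest point within $\epsilon\log n$, and the total vote at $x$ from outside $B(u,3\ell)$ is at most $n^{-2}$ times the vote of that point.
\end{itemize}
Let $|s-u|\le Cr^2$ and $|\nu-v|\le Cr$. We claim that the set of $|t|\le\ell$ at which the decision at $s+t\nu$ differs from $\sgn t$ has length $\zeta(u,v)+O(\delta)$.

Let $t^*=t_h(\omega\cap B(u,3\ell),u,v)$, and take $|t|\le\ell$ with $t-\delta>t^*$. The points of the ball decide $+1$ at $x'=u+(t-\delta)v$. Let $x=s+t\nu$. By \eqref{eq:mono}, every $p$ in the ball satisfies
\[
|p-x|^2=|p-x'|^2-2\delta\,v\cdot(p-u)+t^2-(t-\delta)^2+O(\ell r^2).
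\]
Up to a common constant, passing from $x'$ to $x$ therefore lowers each positive squared distance, and raises each negative one, by at least $\delta w$. For $h=0$ the decision at $x$ is thus $+1$. For $h>0$ the ratio of positive to negative votes from the ball is at least $\exp(\delta w/h^2)\ge1+\epsilon$, and by (ii) the decision is again $+1$. Symmetrically, it is $-1$ if $t+\delta<t^*$. This proves the claim.

\emph{Step 2: from patches to discs.} For $s_0\in S'$ take $U=U(x,v)$ and $\pi$ from Lemma~\ref{lem:geo}(b). The part of $B(x,2r)$ within $w$ of the hyperplane of $U$ has probability $O(wr^{d-1})=o(1/n)$. On $\cE_n$ it contains $O(\log n)$ sample points.

If $B(\pi s,3\ell)$ contains none of them, then (i) holds at $u=\pi s$, by \eqref{eq:taylor} and $r^2=o(w)$. Property (ii) holds on $\cE_n$. So $L(s)=\zeta(\pi s,v)+O(\delta)$. The remaining $s$ form a fraction $O((\ell/r)\log n)$ of the patch. Hence
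\[
\langle L\rangle(s_0)=|U|^{-1}\int_U\zeta(u,v)\,du+O(\epsilon\log^{-2}n).
\]
Apply Lemma~\ref{lem:conc} to this average with $\psi(p)=\ell\,|U\cap B(p,3\ell)|/|U|$, $B=C\ell^2/r$ and $A=Cn\ell^{d+1}$. With probability $1-n^{-2}$, it is within $O(\epsilon\log^{-2}n)$ of its mean for all $(x,v)\in\cG_n$.

\emph{Step 3: the mean.} Let $u\in U$, and let $\Pi'$ be a Poisson process of intensity $nf(s_0)$. On $B(u,3\ell)$, the sample and $\Pi'$ are at total variation distance $O(\ell^d+n\ell^dr)$. The first term compares a binomial count with a Poisson count, and the second compares the two intensities.

For $\Pi'$ labeled by the hyperplane, (i) fails with probability $O(nw\ell^{d-1})$. The first part of (ii) fails with probability $O(1/n)$, by a covering with balls of radius $\frac12\epsilon\log n$. Without the normalizing constant, the outside vote in (ii) is at most $\sum_{|p-u|\ge3\ell}\exp(-|p-u|^2/8h^2)$. Its mean is at most $Cn\exp(-9\ell^2/16h^2)$. By Markov's inequality, the second part of (ii) also fails with probability $O(1/n)$.

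All these probabilities are $O(\epsilon^{1/4})$. Step 1 with $s=u$ and $\nu=v$ therefore gives
\[
\E\zeta(u,v)=\E\min\{\ell,|t_h(\Pi',u,v)|\}+O(\delta+\ell\epsilon^{1/4}).
\]
By \eqref{eq:tail}, removing the truncation costs $O(\epsilon/n)$. By scaling, $\E|t_h(\Pi',u,v)|=\varsigma_n(s_0)/f(s_0)$. Substitute into \eqref{eq:smallred}. Since $\varsigma_n=O(\ell)$ by \eqref{eq:tail}, replacing $S'$ by $S$ costs $O(\ell r)$. \qed
\end{proof}

\begin{MyLemma}\label{lem:psi}
The function $\Psi_d$ is positive and continuous on $[0,\infty)$. With $\omega_d$ the volume of the unit ball,
\[
\Psi_d(0)=\frac{\Gamma(1+\frac1d)\,\Gamma(\frac d2)}{\sqrt\pi\,\omega_d^{1/d}\,\Gamma(\frac{d+1}2)},\qquad
\Psi_d(\rho)\sim(4\pi)^{-d/4}\rho^{1-d/2}\quad(\rho\to\infty).
\]
\end{MyLemma}
\begin{proof}
At any $t\ne t_{\rho_0}$ the decision is strict and persists for $\rho$ near $\rho_0$, also when $\rho_0=0$. So $t_\rho$ is almost surely continuous in $\rho$, and \eqref{eq:tail} gives the continuity of $\Psi_d$. For $\rho>0$, the two total votes at the origin are independent and nonconstant. So $P(t_\rho\ne0)>0$ and $\Psi_d(\rho)>0$.

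For $\rho=0$, the switch occurs after $t$ exactly when the point nearest to $tv$ is negative. By stationarity, $\Psi_d(0)=\E|p\cdot v|$, where $p$ is the point of $\Pi$ nearest to the origin. This point is isotropic, with $P(|p|>t)=\exp(-\omega_dt^d)$, which gives the stated value.

For the asymptotics we use the overlap of Lemmas~\ref{lem:large} and~\ref{lem:small}. Let $\rho_j\to\infty$. After passing to a subsequence, $n_j=\lceil\exp(\rho_j^{2d/5})\rceil$ is strictly increasing. With $h=\rho_jn_j^{-1/d}$ we have $N\sim\log^{5/2}n_j$, so both lemmas apply to a sphere inside the unit cube with $f=1$. Comparing their conclusions gives
\[
\Psi_d(\rho_j)=(1+o(1))(4\pi)^{-d/4}\rho_j^{1-d/2}+O(\log^{-2}n_j).
\]
The last term is negligible, since $\rho_j^{1-d/2}\ge N^{-1/2}$. \qed
\end{proof}

We can now state the main theorem. Put $\tau_n=n^{-1/d}(1+n^{1/d}h)^{1-d/2}$. By Lemma~\ref{lem:psi}, $c\tau_n\le\varsigma_n\le C\tau_n$ on $\cX$.

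\begin{MyTheorem}\label{thm:main}
Assume (A1), (A2) and (S), and let $h=h_n\ge0$ be any sequence tending to $0$. Let $b=\frac12f\dv\nu+\partial_\nu f$, let $\varsigma_n$ be given by \eqref{eq:sigma}, and let $Z$ be standard normal. With probability one, as $n\to\infty$,
\[
\sup_{\varphi\in\Phi}\bigg|R_n(\varphi)-\int_S\E\Big|h^2b(s)+\sqrt{\frac\pi2}\,\varsigma_n(s)Z\Big|\,ds\bigg|\le C\kappa h^2+o(h^2+\tau_n).
\]
\end{MyTheorem}
\begin{proof}
Along the $n$ with $N>\log^3n$, use Lemma~\ref{lem:large}. There $\tau_n\sim h/\sqrt N$, and $\varsigma_n=(1+o(1))(4\pi)^{-d/4}h\sqrt{f/N}$ by Lemma~\ref{lem:psi}.

Along the other $n$, use Lemma~\ref{lem:small}. There $\tau_n\ge cn^{-1/d}\log^{-3/2}n$ and $h^2=o(\tau_n)$. The integrand is $\varsigma_n+O(h^2)$, because $\E|Z|=\sqrt{2/\pi}$.

The exceptional probabilities are summable, so the Borel--Cantelli lemma finishes the proof. \qed
\end{proof}

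\begin{MyCorollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, the following hold almost surely.

(a) The expansions \eqref{eq:regimes} hold uniformly over $\Phi$, the third up to $O(\kappa h^2)$. They therefore hold for any $\varphi\in\Phi$ chosen from the data.

(b) For $h>0$ and a fixed $S$ of positive area, $R_n(\varphi)/h\to0$ if and only if $nh^d\to\infty$. In the range $h>n^{-1/(4d+4)}$ of \eqref{eq:old2}, $R_n(\varphi)=O(h^2)$.

(c) For $h=n^{-1/(d+2)}$, $\sup_\varphi R_n(\varphi)=O(n^{-2/(d+2)})$. If $\kappa=0$ and $\int_S|b|>0$, no sequence $h_n\to0$ gives $R_n(\varphi)$ a smaller order.
\end{MyCorollary}
\begin{proof}
The integrand in Theorem~\ref{thm:main} lies between $\max\{h^2|b|,\varsigma_n\}$ and $h^2|b|+\varsigma_n$. We have $h^2=o(\tau_n)$ when $nh^{d+2}\to0$, and $\tau_n=o(h^2)$ when $nh^{d+2}\to\infty$. With Lemma~\ref{lem:psi} this gives (a). Part (b) follows because $\tau_n/h\to0$ exactly when $N\to\infty$. Part (c) follows by minimizing $h^2+\tau_n$ over $h$. \qed
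\end{proof}

Thus minimizing the error performs Low Density Separation when $nh^{d+2}\to0$. In the first two regimes of \eqref{eq:regimes}, a minimizer of $R_n$ over $\Phi$ minimizes $\int_Sf^{1-1/d}$, respectively $\int_S\sqrt f$, up to $o(1)$.

In the bandwidth range of \eqref{eq:old2} the principle can fail. For a radial density and a centered sphere of radius $\rho$ inside $\cX$,
\[
b=\frac{(\rho^{d-1}f^2)'}{2\rho^{d-1}f}.
\]
A sphere at a local \emph{maximum} of $\rho^{d-1}f^2$ has error $o(h^2)$. A sphere at a local minimum of the weighted volume has $b=-(d-1)f/(2\rho)\ne0$, so its error is larger, of exact order $h^2$.

\subsection{Connection to Diffusion Maps}\label{sec:dm}
Diffusion maps \cite{CL} normalize the kernel by a power $\alpha$ of the density. In \cite{YH} the values $\alpha=\frac12$ and $\alpha=1$ arise from upper bounds for the error and for the misclassified volume. They also have an exact meaning. Weight the vote of $X_l$ by $\hat f(X_l)^{-\alpha}$, and let $R_n^\alpha(\varphi)$ and $V_n^\alpha(\varphi)$ be the error and the misclassified volume in $\cX$ of the resulting classifier.

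\begin{MyTheorem}\label{thm:dm}
Assume (A1), (A2) and (S) with $\kappa=0$. Let $\alpha\in[0,1]$, $h\to0$ and $nh^{d+2}/\log n\to\infty$. Put $b_\alpha=\frac12\dv\nu+(1-\alpha)\partial_\nu\log f$. With probability one, uniformly over $\Phi$,
\[
h^{-2}R_n^\alpha(\varphi)\to\int_S|b_\alpha|f\,ds,\qquad h^{-2}V_n^\alpha(\varphi)\to\int_S|b_\alpha|\,ds .
\]
\end{MyTheorem}
\begin{proof}
Here $\sqrt\lambda=o(h)$ and $N\ge n^{2/(d+2)}$ for large $n$. So Steps 1 and 2 of Lemma~\ref{lem:large} apply, with $\xi=o(h)$ and $e(s)=o(h)$. On $\cE_n$ the weights lie between two positive constants, so errors remain within $O(h)$ of $S$.

At points of $\cX$ farther than $t_0/2$ from $\partial\cX$, we have $\hat f=f+o(h)$ by (A2) and the symmetry of $K$. For $s\in S$, divide all weights by $f(s)^{-\alpha}$. The weight at $s+hz$, for $|z|\le h^{-1/2}$, becomes
\[
1-\alpha h\,z\cdot\nabla\log f(s)+o(h)(1+|z|),
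\]
and the other points contribute $o(h)$. Lemma~\ref{lem:sums}(a) gives $\hat T_s(y_szK)=\sqrt{2/\pi}f(s)\nu+o(1)$. Hence $q(0)$ changes by $-\alpha h\sqrt{2/\pi}\,\partial_\nu f+o(h)$, while $q'$ and $q''$ change by $O(h)$. By \eqref{eq:vote} and \eqref{eq:root}, the misclassified length at $s$ is $h^2|b_\alpha(s)|+o(h^2)$. Integrate using Lemma~\ref{lem:geo}(a). \qed
\end{proof}

For the Fokker--Planck normalization $\alpha=\frac12$, the error is $\frac{h^2}2\int_S|f\dv\nu+\partial_\nu f|+o(h^2)$. The integral is the total mass of the first variation of the weighted volume $\int_Sf$. For the Laplace--Beltrami normalization $\alpha=1$, the misclassified volume is $\frac{h^2}2\int_S|\dv\nu|+o(h^2)$, whose leading term does not involve the density.

\section{Conclusion}\label{sec:concl}
The pairwise similarity cut bounds the error of the plug-in classifier for arbitrary regression functions, with optimal constant $2$ and an additive term of order $\log n/n$. For two clusters with a $C^2$ boundary, one formula gives the error itself for all bandwidths, uniformly over the boundary. It is a weighted volume below $h=n^{-1/(d+2)}$ and a weighted curvature above it. The $h^2$ contributions from the edge of the domain, and from junctions of three or more clusters, remain to be computed.

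\end{document}
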